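# Data-Driven Reachability Analysis of Networks from Logarithmically Many Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the forward reachable set of an unknown nonlinear network with $n$ states and bounded degree can be recovered from the final states of $O(\log n)$ random simulations. The algorithm intersects sublevel sets of reduced-state Christoffel functions. With high confidence, its output contains every reachable state and exceeds the reachable set by at most $\epsilon$ in the maximum norm. We prove matching lower bounds: the factor $\log n$ is necessary, and on periodic grids the optimal dependence on $1/\epsilon$ is quasi-polynomial, with a leading exponent that we determine exactly. For analytic dynamics, $\mathrm{poly}(1/\epsilon)\log n$ simulations suffice on every bounded-degree graph. These results cover constant disturbances whose sampled values are recorded. If the values are not recorded, exponentially many simulations can be necessary.

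## I. Introduction

Data-driven reachability analysis estimates the set of states that a system can attain when the system is available only through simulations. Devonport, Yang, El Ghaoui and Arcak [1] proposed to use a sublevel set of the empirical inverse Christoffel function of the simulated final states. They proved that this set captures most of the probability mass once the sample size exceeds a multiple of $\binom{n+2k}{n}$, where $k$ is the order of the function. Two obstacles separate this guarantee from the verification of large systems. The estimate may omit rare unsafe states or include distant unreachable ones, and its cost grows quickly with $n$.

Later work has treated these obstacles separately. PAC-Bayes and conformal arguments reduce the cost of certifying probability mass [2], [3], but do not control geometric error. Hausdorff guarantees for Christoffel functions are known, with sample sizes exponential in $n$ [4]. Liu, Tabbara, Sibai and Mallada [5] proved that order $\epsilon^{-n}$ samples are unavoidable for Euclidean accuracy $\epsilon$ over a general class of initial sets and dynamics.

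Sparsity is a natural way around this bound. Model-based methods intersect low-dimensional projections to obtain over-approximations [6], [7]. Lasserre and Slot [8] combine marginal Christoffel functions when the measure itself has a graphical model of small treewidth, a property that the final state of a sparse system need not have. The closest statistical result comes from quantum learning. Lewis et al. [9] predict local observables on lattices from $2^{\mathrm{polylog}(1/\epsilon)}\log n$ labelled samples, with a mean-square guarantee.

Our starting point is the *reduced-state variant* in [1], which is used there to examine two segments of a road. We show that reduced-state estimates, one around each node, jointly recover the full reachable set of a network. There are four results.

1. The reduced-state estimates, with their levels doubled, give a sound and $\epsilon$-accurate estimate from $O(\log n)$ final states (Theorem 1).
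2. The minimax sample size has an explicit description in terms of the graph (Theorem 2). On a large $D$-dimensional periodic grid, at confidence $1-\delta$, it is
$$
\log\frac n\delta\cdot\exp\left[\left(\frac{2^D}{(D+1)!}+o(1)\right)\frac{(\log 1/\epsilon)^{D+1}}{(\log\log 1/\epsilon)^{D}}\right].\tag{1}
$$
3. For analytic dynamics, $\mathrm{poly}(1/\epsilon)\log(n/\delta)$ final states suffice on every bounded-degree graph (Theorem 3). No finite order of smoothness gives such a bound.
4. Unrecorded disturbances can raise the sample size to order $2^n$, even on a path (Theorem 4).

To our knowledge, these are the first sound Hausdorff guarantees for nonconvex reachable sets of unknown networks with sample size logarithmic in the dimension.

Several tools are borrowed. Our locality estimate is of Lieb–Robinson type [10], and its combination with a union bound over nodes parallels [9]. The passage from polynomial growth estimates to Markov inequalities and norming sets follows [11], [12]. The use of peaked polynomials outside the support follows [13]. Section V uses tree-weighted norms [14], truncated analytic continuation as in [15], [16], and minimum-distance estimation [17].

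### Notation

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^n$ or $\mathbb C^n$, and use it for all distances unless stated otherwise. Set $Q=[-1,1]^n$, $\|p\|_S=\sup_S|p|$ and $t_+=\max(t,0)$. The vector $x_W$ consists of the coordinates of $x$ indexed by $W$.

Throughout, $G$ is a connected graph on $\{1,\dots,n\}$ with degrees at most $\Delta$ and graph distance $d_{ij}$. Let $B_i(r)=\{j:d_{ij}\le r\}$, so that $|B_i(r)|\le(\Delta+1)^r$. We take $0<\delta\le1/8$ and put $\ell=\log(1/\epsilon)$. Terms $o(1)$ vanish as $\epsilon\to0$, uniformly in $n$, $G$, $\delta$ and the system.

## II. Preliminaries

### A. Reachability Analysis of Networks

A *Lipschitz network* is a system $\dot x=f(t,x)$ on $[0,T]$, piecewise continuous in $t$, such that
$$
|f_i(t,x)-f_i(t,y)|\le L\max_{j\in B_i(1)}|x_j-y_j|.\tag{2}
$$
Put $\tau=LT>0$ and $K=e^\tau$. Let $\Phi$ be the transition map from time $0$ to time $T$, and let $\Psi=\Phi^{-1}$. The initial set is $Q$, and the reachable set is $R=\Phi(Q)$.

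The data are the final states $x^{(s)}=\Phi(u^{(s)})$, $s=1,\dots,N$, where the $u^{(s)}$ are iid uniform on $Q$. Their common law is $\mu$. The vector field is unknown, and the $u^{(s)}$ are not observed unless we say so.

**Problem 1.** From the data, construct a set $\hat R$ that with probability at least $1-\delta$ is an *$\epsilon$-enclosure*, meaning that
$$R\subseteq\hat R\subseteq R+\epsilon Q.$$

Other nondegenerate initial intervals reduce to $Q$ by scaling, and a subsystem with several states is represented by several nodes. A constant disturbance $w_j$ whose sampled value is recorded is an additional node with $\dot w_j=0$. Projecting an enclosure of this augmented system onto the original states gives an enclosure of the original reachable set.

Some sparsity is necessary. On the complete graph, the system $\dot x_1=L(\min_jx_j)_+$, $\dot x_j=0$ for $j>1$, differs from the zero system only on one orthant. Distinguishing the two takes order $2^n$ samples.

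Our bounds are expressed through
$$
H_i(a)=\sum_j\big(a\ell-d_{ij}\log\ell\big)_+,\qquad H(a)=\max_iH_i(a).
$$
For fixed $0<a<a'$ and $\ell>1$, termwise comparison gives
$$
a\ell\le H_i(a)\le a\ell\,|B_i(a\ell/\log\ell)|\le\epsilon^{-o(1)},\qquad H_i(a')\ge\frac{a'}aH_i(a).\tag{3}
$$

### B. Reduced-State Christoffel Functions

For a set of nodes $W$, let $z_k(x_W)$ list the monomials in $x_W$ of degree at most $k$. Define
$$
\hat M_W=\frac1N\sum_sz_k(x^{(s)}_W)z_k(x_W^{(s)})^\top,\qquad C_W(x)=z_k(x_W)^\top\hat M_W^{-1}z_k(x_W).
$$
When $\hat M_W$ is positive definite, the Cauchy–Schwarz inequality gives
$$
C_W(x)=\max_p\frac{p(x)^2}{N^{-1}\sum_sp(x^{(s)})^2},\tag{4}
$$
where $p$ ranges over nonzero polynomials in $x_W$ of degree at most $k$.

We use two classical facts [18].

- *Bernstein's inequality.* A univariate polynomial of degree at most $k$ satisfies $|F(\zeta)|\le|\zeta+\sqrt{\zeta^2-1}|^k\|F\|_{[-1,1]}$, where the branch of modulus at least one is taken.
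- *The two-constants theorem.* Given a bounded domain $\Omega\subset\mathbb C$, a nondegenerate closed segment $I\subset\Omega$ and $\zeta\in\Omega$, there is $\theta\in(0,1)$ such that $|F(\zeta)|\le\|F\|_I^{1-\theta}\|F\|_\Omega^\theta$ for all bounded holomorphic $F$.

## III. Reduced-State Level Sets as Enclosures

> **Algorithm 1: Enclosure by reduced-state Christoffel functions.**
>
> **Input:** Graph $G$, accuracy $\epsilon$, final states $x^{(1)},\dots,x^{(N)}$.
>
> 1. Set $r=\lceil3\ell/\log\ell\rceil$ and $k=2\lceil\epsilon^{-3}\rceil$.
> 2. For each node $i$, compute $C_i=C_{B_i(r)}$ and $\alpha_i=\max_sC_i(x^{(s)})$.
>
> **Output:** $\hat R=\{x:C_i(x)\le2\alpha_i\text{ for all }i\}$.

**Theorem 1.** There are $A,\epsilon_0>0$, depending only on $\tau$ and $\Delta$, with the following property. If $\epsilon\le\epsilon_0$ and
$$N\ge e^{H(A)}\log(n/\delta),$$
then for every Lipschitz network, with probability at least $1-\delta$, all moment matrices in Algorithm 1 are invertible and $\hat R$ is an $\epsilon$-enclosure.

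By (3), $H(A)$ is bounded independently of $n$, and so are the sizes of the matrices. At fixed accuracy and confidence, the algorithm therefore uses $O(\log n)$ simulations and $O(n\log n)$ arithmetic operations. For $\epsilon>\epsilon_0$, one runs it with $\epsilon_0$.

The proof uses two lemmas. The first concerns the weighted norms $\|v\|_{i,\lambda}=\max_j\lambda^{-d_{ij}}|v_j|$, where $\lambda\ge1$.

**Lemma 1.**

(a) Both $\Phi$ and $\Psi$ are $e^{\lambda\tau}$-Lipschitz for $\|\cdot\|_{i,\lambda}$. In particular, they are $K$-Lipschitz for $\|\cdot\|$.

(b) If for every $i$ some $y\in R$ satisfies $\|x-y\|_{i,\lambda}\le\eta$, then $\operatorname{dist}(x,R)\le e^{(1+\lambda)\tau}\eta$.

(c) For $h>0$, define $P$ by
$$\log P=\max_i\sum_j\big(\log(4e^{\lambda\tau}/h)-d_{ij}\log\lambda\big)_+.$$
Suppose $N\ge8P\log(nP/\delta)$. With probability at least $1-\delta$, for every $i$ and every $x\in R$, at least $N/(2P)$ samples satisfy $\|x^{(s)}-x\|_{i,\lambda}\le h$.

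*Proof.* The weights of adjacent nodes differ by a factor of at most $\lambda$. Hence $f$ is $\lambda L$-Lipschitz for $\|\cdot\|_{i,\lambda}$, and Grönwall's inequality in both time directions gives (a).

Under the hypothesis of (b), part (a) gives $|\Psi_i(x)|\le1+e^{\lambda\tau}\eta$ for every $i$. Thus $\Psi(x)$ is within $e^{\lambda\tau}\eta$ of $Q$, and applying $\Phi$ proves (b).

For (c), fix $i$ and divide the $j$th side of $Q$ into $\lceil2e^{\lambda\tau}\lambda^{-d_{ij}}/h\rceil$ equal intervals. Since $\log\lceil t\rceil\le(\log2t)_+$, this produces at most $P$ cells of equal probability. The image of each cell has $\|\cdot\|_{i,\lambda}$-diameter at most $h$. By Chernoff's bound, a cell receives fewer than $N/(2P)$ initial states with probability at most $e^{-N/(8P)}$. Take a union bound over nodes and cells. ∎

The second lemma is a Markov-type inequality on $R$. Its constants do not depend on the dimension, and it needs no smoothness of the boundary.

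**Lemma 2.** There are $c,\gamma>0$, depending only on $\tau$, such that every polynomial $p$ of degree at most $k$, $k\ge1$, satisfies
$$|p(x)-p(y)|\le\tfrac12\|p\|_R\qquad\text{whenever }x\in R,\ \|x-y\|\le ck^{-\gamma}.$$

*Proof.* Normalize $\|p\|_R=1$, and set
$$\omega(h)=\sup\{\log|p(y)|:y\in\mathbb C^n,\ \operatorname{dist}(y,R)\le h\}.$$
Let $0<h\le1$, $x=\Phi(u)\in R$, and $y\in\mathbb C^n$ with $\|y-x\|\le h$. By Lemma 1(a), the point $x'=\Phi((1-h/K)u)$ satisfies
$$\|x'-x\|\le h,\qquad x'+(h/K^2)Q\subseteq R.$$
Write $y=x'+v+\mathrm iv'$ with real vectors $\|v\|\le2h$ and $\|v'\|\le h$. The polynomial
$$F(\zeta)=p(x'+\zeta v'-\zeta^2v)$$
has degree at most $2k$, and $F(\mathrm i)=p(y)$.

For real $|\zeta|\le1/(3K^2)$, the argument of $p$ lies in $R$, so $|F(\zeta)|\le1$. For complex $|\zeta|\le2$, the argument is within $10h$ of $R$. Bernstein's inequality and the two-constants theorem give, respectively,
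$$\omega(1)\le2k\log(9K^2),\qquad\omega(h)\le\theta\,\omega(10h),$$
where $\theta\in(0,1)$ depends only on $K$. Therefore $\omega(10^{-j})\le2k\theta^j\log(9K^2)$ for all $j\ge0$. It follows that $\omega(6ck^{-\gamma})\le\log2$, with $\gamma=\log10/\log(1/\theta)$ and a suitable $c$.

Now suppose $\|x-y\|\le ck^{-\gamma}$. The function $\zeta\mapsto p(x+6\zeta(y-x))-p(x)$ vanishes at zero and is bounded by $3$ on the unit disc. Apply Schwarz's lemma at $\zeta=1/6$. ∎

*Proof of Theorem 1.* Take $\lambda=\sqrt\ell$, so that $e^{\lambda\tau}=\epsilon^{-o(1)}$ and $\lambda^r=\epsilon^{-3/2-o(1)}$. Apply Lemma 1(c) with $h=c(2k)^{-\gamma}\lambda^{-r}$. Put $\Gamma=3\gamma+2$. For small $\epsilon$ we have $4e^{\lambda\tau}/h\le\epsilon^{-\Gamma}$, whence
$$\log P\le\tfrac12H(2\Gamma)\le\epsilon^{-o(1)}.$$
Since $8P\log(nP/\delta)\le8P^2\log(n/\delta)$, the choice $A=2\Gamma+1$ provides enough samples. We work on the event of Lemma 1(c).

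*Containment.* Let $W=B_i(r)$, and let $p$ be any polynomial in $x_W$ of degree at most $2k$. Choose $x\in R$ maximizing $|p|$. At least $N/(2P)$ samples agree with $x$ on $W$ to within $h\lambda^r=c(2k)^{-\gamma}$. The other coordinates do not affect $p$, so Lemma 2 gives
$$|p(x^{(s)})|\ge\tfrac12\|p\|_R\quad\text{for at least }N/(2P)\text{ samples}.\tag{5}$$
Thus $N^{-1}\sum_sp(x^{(s)})^2\ge\|p\|_R^2/(8P)$. Since $R$ has interior, $\hat M_W$ is positive definite, and (4) gives $\alpha_i\le8P$. Statement (5) holds for all $p$ simultaneously, so it applies to $p=C_i$. This gives $\|C_i\|_R\le2\alpha_i$, and hence $R\subseteq\hat R$.

*Accuracy.* Put $\eta=\epsilon e^{-(1+\lambda)\tau}=\epsilon^{1+o(1)}$. The projection $R_W$ has Euclidean diameter at most $d_0=2K\sqrt{|W|}\le\epsilon^{-o(1)}$. Suppose that $x_W$ has Euclidean distance $d>\eta$ from $R_W$. Inserting
$$p(y)=\left(1-\frac{\|y_W-x_W\|_2^2}{(d+d_0)^2}\right)^{k/2}$$
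in (4) gives, for small $\epsilon$,
$$\log C_i(x)\ge\frac{k\eta^2}{(\eta+d_0)^2}\ge\epsilon^{-1+o(1)}>\log(16P).$$
Such an $x$ is not in $\hat R$.

Consequently, for $x\in\hat R$ and each $i$, some $y\in R$ agrees with $x$ on $B_i(r)$ to within $\eta$. The same statement at node $j$ shows that $|x_j-y_j|\le\eta+2K$ for every other coordinate. Since $\lambda^{-r}(\eta+2K)\le\eta$ for small $\epsilon$, we obtain $\|x-y\|_{i,\lambda}\le\eta$. Lemma 1(b) now gives $\operatorname{dist}(x,R)\le\epsilon$. ∎

**Remark 1.** The sample size remains $O(\log(n/\delta))$ when the graph is unknown. Use every set $W$ of size $m=\min\{n,(\Delta+1)^r\}$. In Lemma 1(c), use the norm $\max_{i\in W}\|\cdot\|_{i,\lambda}$, which requires at most $P^m$ cells for each of at most $n^m$ sets. We still have $\log P^m\le\epsilon^{-o(1)}$, and every $B_i(r)$ lies in one of the sets. The proof therefore applies once $N\ge8mP^m\log(nP/\delta)$.

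## IV. The Minimax Sample Size

Let $N^*$ be the least sample size at which some estimator, possibly randomized and knowing $G$, $L$ and $T$, solves Problem 1 for every Lipschitz network on $G$.

**Theorem 2.** Fix $0<a<1<b$. For $\epsilon\le\epsilon_0(a,b,\tau,\Delta)$,
$$
\min_ie^{H_i(a)}\ \le\ \frac{N^*}{\log(n/\delta)}\ \le\ \max_ie^{H_i(b)}.
$$
The lower bound holds even if the entire trajectories are observed.

On a $D$-dimensional periodic grid of side at least $\ell$, comparison with an integral gives
$$H_i(a)=(1+o(1))\frac{2^D}{(D+1)!}\frac{(a\ell)^{D+1}}{(\log\ell)^D}.$$
Letting $a,b\to1$ proves (1). On these graphs, Algorithm 1 has the optimal dependence on $n$ and $\delta$, and the optimal exponent up to a constant factor.

*Proof. Upper bound.* Take $\lambda=\ell/\log\ell$ and $h=\epsilon e^{-(1+\lambda)\tau}$. Use a local version of the union-of-balls estimator [19]:
$$\hat R=\{x:\text{for each }i\text{ there is }s\text{ with }\|x-x^{(s)}\|_{i,\lambda}\le h\}.$$
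By Lemma 1(b) and (c), this solves Problem 1 when $N\ge8P\log(nP/\delta)$. Here $\log(4e^{\lambda\tau}/h)=(1+o(1))\ell$ and $\log\lambda=(1-o(1))\log\ell$. Hence $\log P\le H(b')$ for any fixed $b'\in(1,b)$ and small $\epsilon$. By (3), passing from $b'$ to $b$ absorbs the remaining factor $O(1+\log P)$.

*Lower bound.* We construct a network for each $\sigma\in\{0,1\}^n$. On $[0,T/2)$, use the consensus dynamics
$$\dot x_i=\frac L{2\Delta}\sum_{j:\,d_{ij}=1}(x_j-x_i).$$
Its transition matrix $(\pi_{ij})$ is stochastic. Add $(L/2)I$ to the system matrix to make its entries nonnegative, and retain one shortest path in the exponential series. This gives
$$\pi_{ij}\ge e^{-\tau/4}\,\frac{(\tau/(4\Delta))^{d_{ij}}}{d_{ij}!}.\tag{6}$$
Fix a smooth, nondecreasing, 1-Lipschitz function $\varphi$ that equals $0$ on $(-\infty,-1]$ and $1/2$ on $[0,\infty)$. Put $\eta=8\epsilon/\tau$. On $[T/2,T]$, use
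$$\dot x_i=\sigma_iL\eta\,\varphi\big((x_i-1)/\eta\big).\tag{7}$$
Both stages satisfy (2). The maximum of $x_i$ over $R$ is $1+2\sigma_i\epsilon$, so an $\epsilon$-enclosure determines $\sigma$.

A trajectory from $u$ depends on $\sigma_i$ only if $x_i(T/2)>1-\eta$, that is, only if $\sum_j\pi_{ij}(1-u_j)<\eta$. With $r_1=\ell/\log\ell$, this forces $u$ into
$$E_i=\{u\in Q:1-u_j\le\eta/\pi_{ij}\text{ for all }j\in B_i(r_1)\}.$$
For $j\in B_i(r_1)$, (6) gives $\log(\pi_{ij}/\eta)\ge(1-o(1))\ell-d_{ij}\log\ell$. Fix $a'\in(a,1)$. For small $\epsilon$, every $E_i$ therefore has probability at most
$$q=\max_ie^{-H_i(a')}\le1/2.$$

Choose greedily $n'\ge n(\Delta+1)^{-2r_1}$ nodes whose balls $B_i(r_1)$ are disjoint. The corresponding events $E_i$ are independent. Draw $\sigma$ uniformly. If no initial state falls in one of these $E_i$, the trajectories are independent of that bit $\sigma_i$, and the estimator fails with conditional probability at least $1/2$. Since $1-q\ge e^{-2q}$, any valid estimator satisfies
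$$2\delta\ge1-\exp(-n'e^{-2qN}).$$
As $\delta\le1/8$, this implies $n'e^{-2qN}\le3\delta$. Moreover, $\log(n'/(3\delta))>1/2$ and $\log(3n/n')=o(\ell)$. Thus
$$2qN\ge\log\frac{n'}{3\delta}\ge\frac1\ell\log\frac n\delta.$$
By (3), passing from $a'$ to $a$ absorbs the factor $2\ell$. ∎

**Remark 2.** Fix $m\ge2$. Replace the amplitude $L\eta$ in (7) by $c_mL\eta^m$, with $c_m$ small and $c_m\eta^m=8\epsilon/\tau$. The spatial derivatives of orders $1,\dots,m$ are then bounded by $L$, and the same proof gives the lower bound for every $a<1/m$. Even on long cycles, the sample size is therefore superpolynomial in $1/\epsilon$ for every finite order of smoothness.

## V. Polynomial Sample Size for Analytic Networks

Fix $M\ge1$. We call a network *analytic* if each $f_i(t,\cdot)$ is a smooth function of $x_{B_i(1)}$ and, for all $t$, all $x$ and all multi-indices $\nu\ne0$,
$$|f_i(t,0)|\le M,\qquad|\partial_x^\nu f_i(t,x)|\le M^{|\nu|}\nu!.\tag{8}$$

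**Theorem 3.** There is $A=A(M,T,\Delta)$ such that the following hold for analytic networks on $G$ whenever $\epsilon\le1/2$ and
$$N\ge\epsilon^{-A}\log(n/\delta).$$

(a) An estimator that uses only the final states solves Problem 1.

(b) If the initial states are also recorded, Problem 1 can be solved in $nN\epsilon^{-A}$ arithmetic operations. The output is $\hat\Phi(Q)+(\epsilon/2)Q$, where each $\hat\Phi_i$ is a polynomial with at most $\epsilon^{-A}$ terms.

These samples will typically miss the corner regions $E_i$ of Section IV, so the estimator has to extrapolate into them. We first show that extrapolation is stable independently of $n$. We then use this to compare the reachable sets of two networks with similar output laws.

In this section, $C$ denotes constants that may change from line to line. They depend only on $M,T,\Delta$ and the parameters $\rho,b$ introduced next.

### A. Extrapolation Independent of the Dimension

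Let $\mathrm{st}_i(\nu)$ be the least number of edges in a connected subgraph containing $i$ and the support of $\nu$. For $0<\rho\le1\le b$, define
$$[g]_{i,\rho,b}=\sum_\nu\rho^{|\nu|}\,2^{\mathrm{st}_i(\nu)}\,\frac{\|\partial^\nu g\|_{bQ}}{\nu!}.\tag{9}$$
This norm is submultiplicative, by Leibniz's rule and $\mathrm{st}_i(\nu+\nu')\le\mathrm{st}_i(\nu)+\mathrm{st}_i(\nu')$. Also, $[g]_{i,\rho,b}\le2^{d_{ij}}[g]_{j,\rho,b}$.

Write $\Omega_a=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<a\}$. For $u\in bQ$, Taylor expansion at the points of $[0,1]$ shows that
$$\zeta\mapsto g(\zeta u)\ \text{ extends holomorphically to }\Omega_{\rho/b},\text{ with modulus at most }[g]_{i,\rho,b}.\tag{10}$$

**Lemma 3.** There is $\rho=\rho(M,T,\Delta)\in(0,1]$ such that every transition map $\chi$ of an analytic network over a time at most $2T$ satisfies
$$[\chi_i]_{i,\rho,b}\le\|\chi_i\|_{bQ}+1\le C\qquad\text{for all }i\text{ and }b\ge1.$$

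*Proof.* Let $x(t,u)$ be the solution from $u$, and fix $m\ge1$. Let $a(t)$ be the maximum over $i$ of the part of $[x_i(t,\cdot)]_{i,\rho,b}$ with $1\le|\nu|\le m$. This function is continuous, and $a(0)=\rho$.

The Taylor series of $f_i(t,x(t,\cdot))$ at a point is obtained by substituting the nonconstant Taylor series of the $x_j$, $j\in B_i(1)$, into that of $f_i$. The latter has at most $(\Delta+1)^p$ coefficients of order $p$, each bounded by $M^p$. Moving the root of the norm from $j$ to $i$ costs a factor of at most $2$. With $\kappa=2M(\Delta+1)$, submultiplicativity gives
$$a(t)\le\rho+\int_0^t\sum_{p\ge1}(\kappa a(s))^p\,ds\le\rho+2\kappa\int_0^ta(s)\,ds$$
as long as $\kappa a\le1/2$. Choose $\rho=e^{-4\kappa T}/(4\kappa)$. Grönwall's inequality and continuity give $a\le1/(4\kappa)\le1$ on the whole interval. Now let $m\to\infty$.

Finally, $\|\chi_i\|_{bQ}\le C$ follows from $\|f(t,x)\|\le M+M(\Delta+1)\|x\|$. ∎

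Inner products and $L^1$ norms below refer to the uniform probability measure on $Q$. Let $\mathcal L_\nu$ denote the orthonormal tensor Legendre polynomials.

**Lemma 4.** For every $\rho\in(0,1]$, node $i$ and $\eta\in(0,1/2]$, there are an explicit set $\Lambda$ of multi-indices and weights $\beta_\nu$ such that every $g$ satisfies
$$\Big\|g-\sum_{\nu\in\Lambda}\beta_\nu\langle g,\mathcal L_\nu\rangle\mathcal L_\nu\Big\|_Q\le\eta\,[g]_{i,\rho,1}.$$
The quantities $|\Lambda|$, $|\beta_\nu|$ and $\|\mathcal L_\nu\|_Q$, for $\nu\in\Lambda$, are all at most $\eta^{-C}$.

*Proof.* We begin with a summation formula. For $a\in(0,1]$, the function
$$\psi(\zeta)=-\tfrac a2\log\big(1-(1-e^{-1-2/a})\zeta\big)$$
maps the unit disc into $\Omega_a$. It satisfies $\psi(0)=0$, and $\psi(\theta)=1$ for some $\theta=\theta(a)\in(0,1)$. Let $F$ be bounded and holomorphic on $\Omega_a$, with Taylor coefficients $F_m$ at zero. Truncating the Taylor series of $F\circ\psi$ at degree $k$ and evaluating at $\theta$ gives
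$$\Big|F(1)-\sum_{m\le k}\beta_{k,m}F_m\Big|\le\frac{\theta^{k+1}}{1-\theta}\|F\|_{\Omega_a},\qquad|\beta_{k,m}|\le\frac{2^m}{1-\theta}.\tag{11}$$
Here $\beta_{k,m}$ is the degree-$k$ truncation of $\psi^m$, evaluated at $\theta$. Both bounds follow from Cauchy's estimates.

*Polynomial approximation.* Normalize $[g]_{i,\rho,1}=1$, and apply (11) to the function in (10). Its $m$th Taylor coefficient is a homogeneous polynomial of degree $m$ in $u$. Taking differences of successive approximants, we obtain
$$g=\sum_{k\ge0}q_k\ \text{ on }Q,\qquad\deg q_k\le k,\qquad\|q_k\|_Q\le C\theta^k.$$

*Passage to Legendre coefficients.* Let $\Pi_m$ be the orthogonal projection onto the span of the $\mathcal L_\nu$ with $|\nu|=m$. On polynomials, define $\mathcal P_\zeta=\sum_m\zeta^m\Pi_m$.

For $0\le\zeta<1$, the univariate kernel of this operator is nonnegative. Indeed, by the addition theorem for Legendre polynomials, it is an azimuthal average of the Poisson kernel of the ball in $\mathbb R^3$. The operator also preserves constants. Taking tensor products shows that $\mathcal P_\zeta$ is a contraction for $\|\cdot\|_Q$ when $\zeta\in[0,1]$.

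Thus, for $u\in Q$, the polynomial $\zeta\mapsto\mathcal P_\zeta q_k(u)$ has degree at most $k$ and is bounded by $C\theta^k$ on $[0,1]$. By Bernstein's inequality, it is bounded by $C\theta^{k/2}$ on some $\Omega_{a'}$, where $a'$ depends only on $\theta$. The sum $F(\zeta)=\sum_k\mathcal P_\zeta q_k(u)$ is therefore holomorphic and bounded by $C$ there. It has $F(1)=g(u)$. Since $\Pi_m$ has finite rank, it also has $F_m=\Pi_mg(u)$. A second application of (11), now with $a'$, gives
$$\Big\|g-\sum_{m\le k}\beta'_{k,m}\Pi_mg\Big\|_Q\le C\theta(a')^k,\qquad|\beta'_{k,m}|\le C2^m.\tag{12}$$

*Removal of distant terms.* Rodrigues' formula and integration by parts give
$$|\langle g,\mathcal L_\nu\rangle|\,\|\mathcal L_\nu\|_Q\le\prod_j\frac{2\nu_j+1}{2^{\nu_j}}\cdot\frac{\|\partial^\nu g\|_Q}{\nu!}\le\Big(\frac32\Big)^{|\nu|}\frac{\|\partial^\nu g\|_Q}{\nu!}.$$
By (9), the norms of the terms in (12) with $\mathrm{st}_i(\nu)>s$ sum to at most $C(3/\rho)^k2^{-s}$. Choose first $k$ and then $s$, both $O(\log(1/\eta))$, so that this bound and the error in (12) are each at most $\eta/2$.

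If $\mathrm{st}_i(\nu)\le s$, traversing a tree shows that the support of $\nu$ lies on a walk from $i$ of length at most $2s$. Let $\Lambda$ consist of all $\nu$ with $|\nu|\le k$ that are supported on such a walk, and put $\beta_\nu=\beta'_{k,|\nu|}$. Then $|\Lambda|\le(\Delta+1)^{2s}2^{2s+k+1}$ and $\|\mathcal L_\nu\|_Q\le3^{k/2}$, as required. ∎

**Lemma 5.** Let $\mathcal G=\{g:[g]_{i,\rho,b}\le1\}$.

(a) For $\eta\le1/2$, the class $\mathcal G$ has an $\eta$-net for $\|\cdot\|_{bQ}$ of cardinality at most $\exp(\eta^{-C})$.

(b) Every $g\in\mathcal G$ satisfies $\|g\|_{bQ}\le C\|g\|_{L^1(Q)}^{1/C}$.

*Proof.* For (a), apply Lemma 4 to $g(b\,\cdot)$ with parameter $\rho/b$. Its Legendre coefficients lie in $[-1,1]$, and it suffices to round those indexed by $\Lambda$ to precision $\eta^{C}$.

For (b), Lemma 4 gives $\|g\|_Q\le\eta+\eta^{-C}\|g\|_{L^1(Q)}$. Optimizing $\eta$ proves the assertion on $Q$. For $u\in bQ$, the function in (10) is bounded by $1$ on $\Omega_{\rho/b}$ and by $\|g\|_Q$ on $[0,1/b]$. Apply the two-constants theorem at $\zeta=1$. ∎

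### B. Local Statistics Determine the Reachable Set

Consider two analytic networks on $G$, and mark the objects of the second by primes. The map $\chi=\Psi'\circ\Phi$ runs one network forward and the other backward. Hence Lemma 3 applies to both $\chi$ and $\chi^{-1}$. Fix $\rho$ from that lemma. Fix $b=b(M,T,\Delta)$ so that every map covered by the lemma sends $Q$ into $bQ$.

Let $r_0$ be the least integer with $2^{-r_0}\le\rho^2/2$, and put $m_0=(\Delta+1)^{r_0}$. Let $\mathcal T$ be the class of functions
$$x\mapsto\varphi\big(\Psi_i'(x),\Psi_{B_i(r_0)}(x)\big),$$
where $i$ is any node, $\Psi$ and $\Psi'$ belong to any two analytic networks, and $\varphi$ is 1-Lipschitz with values in $[0,1]$. Define the pseudometric
$$\mathcal D(\mu,\mu')=\sup_{F\in\mathcal T}\Big|\int F\,d\mu-\int F\,d\mu'\Big|.$$

**Lemma 6.** The Hausdorff distance between $R$ and $R'$ is at most $C\,\mathcal D(\mu,\mu')^{1/C}$.

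*Proof.* Both sets lie in $bQ$. It therefore suffices to prove the bound $Ct^{1/C}$ when $\mathcal D(\mu,\mu')\le t^3$ and $t>0$ is below a small constant.

*A direction of increase.* Lemma 3 holds for boxes of every size. Consequently, everywhere in $\mathbb R^n$,
$$\sum_j2^{d_{ij}}|\partial_j\chi_i|\le1/\rho,\qquad|\partial_j^2\chi_i|\le2/\rho^2,$$
and the same bounds hold for $\chi^{-1}$. The $(i,i)$ entry of the identity $D\chi\,D\chi^{-1}=I$ gives $\sum_j|\partial_j\chi_i|\ge\rho$.

Fix $i$ and put $J=B_i(r_0)$. The nodes outside $J$ contribute at most $\rho/2$ to this sum. Thus, at every point, some $j\in J$ has $|\partial_j\chi_i|\ge\rho/(2m_0)$. Put $c_1=16m_0/\rho$. For small $t$, Taylor's formula shows that every $u$ admits a node $j\in J$ and a sign such that
$$\chi_i(u\pm c_1te_j)\ge\chi_i(u)+4t.\tag{13}$$

*Comparison of the boundaries in measure.* Write $u=\Psi(x)$ and $v=\Psi'(x)=\chi(u)$. Then $u$ is uniform on $Q$ under $\mu$, and $v$ is uniform on $Q$ under $\mu'$. Let $S$ be a closed set of values of $(v_i,u_J)$, and let $S^t$ be its closed $t$-neighborhood. Testing with $(t-\operatorname{dist}(\cdot,S))_+$ gives
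$$\mu(S)\le\mu'(S^t)+t^2,\qquad\mu'(S)\le\mu(S^t)+t^2.\tag{14}$$
In particular,
$$\mu(v_i\ge1+2t)\le t^2,\qquad\mu'(\|u_J\|\ge1+2t)\le t^2.\tag{15}$$
By (13), the set
$$\{u\in Q:\chi_i(u)\ge1-2t,\ \|u_J\|\le1-c_1t\}$$
is covered by $2|J|$ translates of $\{u\in Q:\chi_i(u)\ge1+2t\}$. Its uniform measure is therefore at most $2m_0t^2$. Applying (14) again,
$$\mu'\big(v_i\ge1-t,\ \|u_J\|\le1-(c_1+1)t\big)\le(2m_0+1)t^2.\tag{16}$$
The event $v_i\ge1-t$ has $\mu'$-probability $t/2$. Conditionally on it, (15) and (16) show that $\big|\|u_J\|-1\big|\le Ct$, except with probability at most $Ct$.

*Extension to the whole face.* Define
$$g(v)=\prod_{j\in J}\big(1-(\chi^{-1})_j(v)^2\big),$$
and let $g^+$ be obtained from $g$ by setting $v_i=1$. Lemma 3 and submultiplicativity give $[g^+]_{i,\rho,b}\le[g]_{i,\rho,b}\le C$. In particular, $g$ and $\partial_ig$ are bounded by $C$ on $Q$.

The preceding step shows that the conditional mean of $|g|$, given $v_i\ge1-t$, is at most $Ct$. Hence $\|g^+\|_{L^1(Q)}\le Ct$. By Lemma 5(b), we can choose $\xi$ with $0<\xi\le Ct^{1/C}$ and
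$$\|g^+\|_{bQ}<\xi^{m_0}.$$
For small $t$, we also have $\xi<\rho/2$.

If some $u\in(1-\xi)Q$ had $\chi_i(u)=1$, then $v=\chi(u)\in bQ$ would satisfy $g^+(v)=g(v)\ge\xi^{m_0}$, a contradiction. The same argument with signs reversed excludes $\chi_i(u)=-1$.

Since $(1-\xi)Q$ is connected, either $|\chi_i|<1$ throughout this cube or $|\chi_i|>1$ throughout it. In the second case, $|\chi_i|\ge1-\xi/\rho>1/2$ on $Q$. This contradicts (14) for $S=\{|v_i|\le1/4\}$ and small $t$.

The first case therefore holds for every $i$, so $\Phi((1-\xi)Q)\subseteq R'$. Since $\Phi$ is $C$-Lipschitz, $R\subseteq R'+C\xi Q$. Exchanging the two networks completes the proof. ∎

*Proof of Theorem 3.* (a) Each member of $\mathcal T$ involves at most $m_0+1$ components of inverse transition maps. Approximate these using Lemmas 3 and 5(a). Approximate $\varphi$ using the usual grid net for Lipschitz functions on a bounded cube of dimension at most $m_0+1$. This gives an $\eta$-net for $\mathcal T$ in $\|\cdot\|_{bQ}$, consisting of $[0,1]$-valued functions, of cardinality at most $n\exp(\eta^{-C})$.

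Let $\hat\mu$ be the empirical law of the final states. Hoeffding's inequality and a union bound give $\mathcal D(\hat\mu,\mu)\le3\eta$ with probability at least $1-\delta$, provided that $N\ge\eta^{-C}\log(n/\delta)$.

The finite nets also show that the output laws of analytic networks are totally bounded for $\mathcal D$. Fix a finite list of networks whose laws form an $\eta$-net, and select the one that minimizes $\mathcal D(\hat\mu,\mu')$. On the event above, $\mathcal D(\mu,\mu')\le7\eta$. Take $\eta$ to be a sufficiently large fixed power of $\epsilon$. By Lemma 6, $R$ and $R'$ are then within Hausdorff distance $\epsilon/2$. Return $R'+(\epsilon/2)Q$.

(b) By Lemma 3, we may apply Lemma 4 to each $\Phi_i$ with uniform error $\epsilon/4$. Form $\hat\Phi_i$ by replacing each coefficient $\langle\Phi_i,\mathcal L_\nu\rangle$ with
$$\frac1N\sum_sx_i^{(s)}\mathcal L_\nu(u^{(s)}).$$
There are at most $n\epsilon^{-C}$ coefficients, and the summands are bounded by $\epsilon^{-C}$. Coefficient accuracy equal to a fixed power of $\epsilon$ adds at most $\epsilon/4$ to the uniform error. For $A$ large enough, Hoeffding's inequality therefore gives $\|\hat\Phi(u)-\Phi(u)\|\le\epsilon/2$ for all $u\in Q$, with probability at least $1-\delta$. The stated set is then an enclosure. Enumerating the walks, computing the weights in (11), and forming the averages takes at most $nN\epsilon^{-C}$ operations. ∎

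## VI. Examples

### A. Traffic Model

In the traffic model of [1], the flow between consecutive segments is a minimum of affine functions of their densities. Treat the recorded influx as an extra node. The model is then a Lipschitz network on a path, with $\tau$ independent of the number of segments. By Theorem 1, the joint reachable set of all $n$ densities can be enclosed from
$$\exp\big(O(\ell^2/\log\ell)\big)\log(n/\delta)$$
simulations. The argument does not use monotonicity.

### B. Oscillator Networks

Kuramoto networks and swing equations with bounded coefficients satisfy (8) on every bounded-degree graph, so Theorem 3 applies to them. Replacing $\epsilon$ by $\epsilon/\sqrt n$ gives Euclidean accuracy $\epsilon$ from $\mathrm{poly}(n/\epsilon)\log(1/\delta)$ final states.

The proof of Theorem 3(b) uses the derivative bounds only along trajectories that start in $Q$. That part therefore also covers polynomial networks, such as coupled Duffing oscillators, when the degrees, the coefficients and these trajectories are bounded independently of $n$.

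### C. A Chain with Unrecorded Disturbances

The last example shows that disturbances must be included in the data and projected out afterwards. Let $w_1,\dots,w_{n-1}$ be constant disturbances, uniform on $[-1,1]$ and independent of each other and of the initial state. For $\sigma\in\{-1,1\}$, consider
$$\dot x_i=\xi_{i-1}\xi_i,\qquad\xi_0=1,\quad\xi_j=\sin w_j\ \ (0<j<n),\quad\xi_n=\sigma,$$
with initial set $Q$ and $T=1/2$. The augmented system is an analytic network on a path.

**Theorem 4.** Any estimator that observes only the final values of $x$, and returns a $1/3$-enclosure with probability at least $1-\delta$ for both values of $\sigma$, needs $N\ge(1-2\delta)2^n$ samples.

*Proof.* We have $x_i(T)=u_i+m_i$, where $m_i=\xi_{i-1}\xi_i/2$. For $\sigma=1$, some reachable point has all coordinates at least $1+\frac12\sin^21>4/3$. For $\sigma=-1$, the product of the $m_i$ is nonpositive, so every reachable point has a coordinate at most $1$. No set is a $1/3$-enclosure for both systems.

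Condition on all the $|w_j|$. The signs of the $m_i$ are then uniform subject to having product $\sigma$. Let $\mu_i^\pm$ be the uniform law on $[-1,1]\pm|m_i|$. The conditional law of $x(T)$ is
$$\bigotimes_{i=1}^n\frac{\mu_i^++\mu_i^-}2+\sigma\bigotimes_{i=1}^n\frac{\mu_i^+-\mu_i^-}2.$$
The $i$th factor in the second product has total absolute mass $|m_i|\le1/2$. The two output laws are thus within total variation distance $2^{-n}$, and their $N$-fold products are within $N2^{-n}$. A test with both error probabilities at most $\delta$ requires this distance to be at least $1-2\delta$. ∎

## VII. Conclusion

Reduced-state Christoffel functions are enough to enclose the full reachable set of a sparse network, and they need only $O(\log n)$ simulations to do so. The cost of accuracy depends on the growth of the graph for Lipschitz dynamics, and is polynomial for analytic dynamics.

These results describe scaling. Our constants grow very rapidly with the horizon, and the order used in Algorithm 1 is not a practical recommendation. The estimator of Theorem 3(a) involves an exhaustive search, so polynomial running time from final states alone remains open. We have also not treated arbitrary time-varying disturbances or adaptively chosen initial states.
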